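\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Propn}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\Amap}{\bs{\mathsf A}}
\newcommand{\scp}[2]{\langle #1,\, #2 \rangle}
\newcommand{\im}{\mathsf{i}}
\newcommand{\myp}[1]{\medskip\noindent\textbf{#1} }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{Gridless 1-bit Radar Localization with Optimal Error Decay\\
using Dithered Quantized Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feuillen, Xu, Vandendorpe and Jacques proved that projected back projection
recovers $K$ radar targets from $M$ dithered 1-bit samples with an error of order
$\sqrt{K/M}$, if the ranges lie on a grid and there is no noise. We keep their
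acquisition, drop both assumptions, and obtain a faster decay. An iterated back
projection estimates the radar signal of every scene, with arbitrary real ranges
and no minimum separation, with a windowed error of order
$\delta\min\{\sqrt{K/M},K^{3/2}/M\}+\sqrt{\sigma\delta K/M}$. Here $\delta$ is the
dithering width, $\sigma\le\delta$ is the noise level, and logarithms are omitted.
Targets at distinct ranges are then localized in range and angle at the same rate.
We also show that the best error of any non-adaptive 1-bit radar, for signals of
peak amplitude $\Lambda\ge\sigma$, is $\Lambda K/M+\sqrt{\sigma\Lambda K/M}$ up to
logarithms, and that it can be reached in polynomial time.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a structured signal from a number of samples
governed by its complexity. In a frequency modulated continuous wave (FMCW) radar,
the demodulated signal is a sum of $K$ complex exponentials, one per target. Their
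frequencies give the ranges, and their phase shifts between two antennas give the
angles.

Feuillen, Xu, Vandendorpe and Jacques~\cite{FXVJ} studied this system when each
sample is dithered and quantized with width $\delta$, possibly to a single bit.
Building on~\cite{XJ}, they showed that projected back projection (PBP) has a
uniform error $O((1+\delta)\sqrt{K/M})$, up to logarithms, from $M$ samples. Their
theory is noiseless, and it requires each range to be one of $N$ grid points.

Faster decay is known for unstructured measurements. Iterative methods reach the
optimal rate $K/M$, up to logarithms, for sparse vectors and Gaussian or
sub-Gaussian matrices~\cite{MM,CY}; see also~\cite{FJPY}. Radar samples are not of
this kind. Moreover, an off-grid scene is at best approximately sparse on the
grid, and over approximately sparse vectors even sub-Gaussian matrices are limited
to about $(K/M)^{1/3}$~\cite{CMY}. The off-grid 1-bit guarantees that we know of
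are no faster than $M^{-1/2}$. Fu and Chi~\cite{FC} obtain $\sqrt{K\ln N/M}$ from
Gaussian projections, for frequencies four bins apart. Eamaz et al.~\cite{EYHSS}
treat dithered Hankel completion, with a bound that decays as the power $-1/5$ of
the number of observed matrix entries.

This paper makes two contributions. First, for the acquisition of~\cite{FXVJ}, we
prove a noiseless decay in $1/M$, uniformly over all off-grid scenes and without
separation (Thm.~\ref{thm:main}). Noise of level $\sigma\le\delta$ adds
$\sqrt{\sigma\delta K/M}$. These rates carry over to ranges and angles
(Prop.~\ref{prop:loc}). Second, we determine up to logarithms the best error of any
non-adaptive 1-bit radar (Thm.~\ref{thm:opt}). This shows that neither the $1/M$
decay nor the noise term can be improved.

Several ingredients come from earlier work. The algorithm is quantized iterative
hard thresholding~\cite{JDD}, with the thresholding replaced by Cadzow's Hankel
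truncation~\cite{Cad}, which~\cite{CWW} analyzes for unquantized samples. Our
isometry condition is a weighted form of the lifted restricted isometry property of
Wu, Cai, Xu and Yang~\cite{WCXY}. Estimation without separation from
\emph{unquantized} data has its own literature, e.g.,~\cite{Ost,CCSW}, and is not
our contribution. Our condition on the quantizer is a scale-by-scale version of the
limited projection distortion (LPD) of~\cite{XJ}, in the spirit of the approximate
invertibility conditions of~\cite{FJPY,MM,CY}. The main new step is to establish it
for Fourier samples of off-grid scenes (Prop.~\ref{prop:lpd}).

Sec.~\ref{sec:model} and Sec.~\ref{sec:quant} describe the signals and their
quantization. Sec.~\ref{sec:loc} gives the algorithm and its guarantees, and
Sec.~\ref{sec:opt} addresses optimality. The longer proofs are in the appendices.

\myp{Notations:} We write $\im=\sqrt{-1}$, $[N]=\{1,\dots,N\}$ with $N\ge2$,
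$\bb T=\bb R/\bb Z$ with distance $|r-r'|_{\bb T}$, and $x_+=\max(x,0)$. Products,
moduli and inequalities of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean
for vectors and spectral for matrices. We set
$\bs F=(e^{-2\pi\im tk/N})_{t,k\in[N]}$. The Wiener norm
$\|\bs u\|_{\mathsf W}=\|\bs F^{-1}\bs u\|_1$ satisfies
$\|\bs u\|_\infty\le\|\bs u\|_{\mathsf W}$ and
$\|\bs u\bs v\|_{\mathsf W}\le\|\bs u\|_{\mathsf W}\|\bs v\|_{\mathsf W}$. A matrix
$\bs B$ has the restricted isometry property ${\rm RIP}(s,\epsilon)$ if
$|\|\bs B\bs c\|^2-\|\bs c\|^2|\le\epsilon\|\bs c\|^2$ for all $\bs c$ with at most
$s$ nonzero entries. The constants $C,c>0$ are absolute and may change between
occurrences, and $a\lesssim b$ means $a\le Cb$.

\section{Off-Grid Radar Model}
\label{sec:model}

We use the far-field, narrowband model of~\cite{FXVJ}, with two antennas half a
wavelength apart. A sweep passes through $N$ equispaced frequencies, indexed by
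$t\in[N]$. Target $k$ has an angle $\theta_k$ and a range $r_k\in\bb T$, expressed
as a fraction of the maximal unambiguous range. Antenna $p\in\{1,2\}$ receives
\begin{equation}
\label{eq:scene}
(\bs\gamma_p)_t=\sum_{k=1}^K X_{kp}\,e^{-2\pi\im t r_k},\qquad
X_{k1}=x_k,\quad X_{k2}=G_kx_k,\quad G_k=e^{-\im\pi\sin\theta_k}.
\end{equation}
The setting of~\cite{FXVJ} is $r_k\in\frac1N\bb Z$. Here the $r_k$ are arbitrary.
We denote by $\cl S_K(\Lambda)$ the set of all $\bs\gamma\in\bb C^N$ of the form
$\gamma_t=\sum_{k\le K}x_ke^{-2\pi\im tr_k}$ with $\|\bs\gamma\|_\infty\le\Lambda$.
The individual amplitudes $x_k$ need not be bounded.

We estimate $\bs\gamma_1$ and $\bs\gamma_2$ separately and combine them only to
localize the targets. Until then we omit $p$. Treating both antennas at most
doubles the failure probabilities, whether or not they share their dithering.

\section{Quantizing Noisy Radar Observations}
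\label{sec:quant}

Given indices $t_1,\dots,t_M\in[N]$, let $(\bs S\bs u)_m=u_{t_m}$. Then
$\bs\Phi=\bs S\bs F$ is the on-grid sensing matrix of~\cite{FXVJ}. The quantizer
$\cl Q(\alpha)=\delta\lfloor\alpha/\delta\rfloor+\delta/2$ acts separately on real
and imaginary parts. The observations and the noiseless quantized map are
\begin{equation}
\label{eq:obs}
\bs z=\cl Q(\bs S\bs\gamma+\bs\nu+\bs\xi),\qquad
\Amap(\bs u)=\cl Q(\bs S\bs u+\bs\xi).
\end{equation}
The real and imaginary parts of the dithering $\bs\xi$ are i.i.d.\ uniform on
$[-\delta/2,\delta/2]$, and the decoder knows them. The unknown noise $\bs\nu$ is
independent of $\bs\xi$ and has independent entries. Each real or imaginary part
$\nu$ of an entry obeys $\bb Ee^{\alpha\nu}\le e^{\sigma^2\alpha^2/2}$ for all
$\alpha\in\bb R$, so that $\bb E|\nu|\le\sigma$. When the indices are random, they
are independent of $(\bs\xi,\bs\nu)$.

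If $\Lambda+\|\bs\nu\|_\infty\le\delta/2$, the quantizer only outputs
$\pm\delta/2$, and \eqref{eq:obs} is a 1-bit acquisition.

\section{2D Target Localization without a Range Grid}
\label{sec:loc}

\myp{Hankel lifting:} Define a triangular window and its scalar product by
\[
\omega_t=\tfrac1N\min(t,N+1-t),\qquad
\scp{\bs u}{\bs v}_\omega=\tfrac1N\textstyle\sum_t\omega_tu_t\bar v_t,
\]
and put $Z=\frac1N\sum_t\omega_t^{-1}\in[2,2\ln(eN)]$. Let $n_1=\lceil N/2\rceil$,
$n_2=N+1-n_1$ and $\cl H\bs u=\frac1N(u_{i+j-1})_{i\in[n_1],j\in[n_2]}$. The $t$-th
antidiagonal has $N\omega_t$ entries, so $\|\cl H\bs u\|_F=\|\bs u\|_\omega$. The
adjoint of this isometry is
$(\cl H^*\bs E)_t=\omega_t^{-1}\sum_{i+j-1=t}E_{ij}$, and $\cl H^*\cl H$ is the
identity. For $\bs\gamma\in\cl S_K(\Lambda)$, the rank of $\cl H\bs\gamma$ is at
most $K$.

Our estimation errors will lie in multiples of
\[
\cl C=\{\bs v\in\bb C^N:\ \|\bs v\|_\omega\le1,\
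\|\bs\omega\bs v\|_{\mathsf W}\le\sqrt{2K}\}.
\]
This set is convex, and it is invariant under conjugation and under multiplication
by scalars of modulus one. The next lemma is the dual of the classical bound of a
Hankel matrix by its symbol.

\begin{Lem}
\label{lem:lift}
If $\bs E$ has rank at most $2K$, then $\cl H^*\bs E\in\|\bs E\|_F\,\cl C$. In
particular, $\cl S_K(\Lambda)\subset\Lambda\cl C$.
\end{Lem}
\begin{proof}
Since $\cl H$ is an isometry, $\|\cl H^*\bs E\|_\omega\le\|\bs E\|_F$. Suppose
$\bs E=\bs y\bs y'^\top$ with unit vectors, which we pad with zeros to length $N$.
The $k$-th entry of $\bs F^{-1}(\bs\omega\cl H^*\bs E)$ has modulus
$\frac1N|(\bs F^*\bs y)_k|\,|(\bs F^*\bs y')_k|$. These moduli sum to at most $1$ by
Cauchy--Schwarz and Parseval. In general,
$\|\bs\omega\cl H^*\bs E\|_{\mathsf W}$ is therefore at most the sum of the singular
values of $\bs E$, which is at most $\sqrt{2K}\|\bs E\|_F$. For the last claim, take
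$\bs E=\cl H\bs\gamma$.
\end{proof}

\myp{Iterated PBP:} For $\beta\ge0$, let $\varphi_\beta(x)=x^{-1/2}$ if $x\ge\beta$,
and $\varphi_\beta(x)=(3-x/\beta)/(2\sqrt\beta)$ if $x<\beta$. The second piece is
the tangent to the first at $\beta$. Hence the taper
$\chi_t=\omega_t\varphi_\beta(\omega_t)^2$ lies in $[0,1]$, and it equals $1$ when
$\omega_t\ge\beta$. At most $2\beta N$ indices have $\omega_t<\beta$, so
\begin{equation}
\label{eq:taper}
\|(\bs1-\bs\chi)\bs\gamma\|_\omega\le\sqrt2\,\beta\Lambda
\qquad\text{for all }\bs\gamma\in\cl S_K(\Lambda).
\end{equation}
Let $\cl T_K$ return a best approximation of rank at most $K$. Let
$\bs a\in\bb R_+^M$ be sample weights; we use $\bs a=\bs1$ everywhere except in
App.~\ref{app:opt}. Starting from $\bs u^0=\bs0$, we iterate
\begin{equation}
\label{eq:alg}
\bs y^j=\bs\chi\Big(\bs u^j+\tfrac NM\bs S^*\big[\bs a\,(\bs z-\Amap(\bs u^j))\big]\Big),
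\qquad \bs u^{j+1}=\cl H^*\cl T_K(\cl H\bs y^j).
\end{equation}
Each step consists of a back projection and one singular value decomposition.

\myp{Reconstruction guarantees:} Put $q_m=a_m\chi_{t_m}\omega_{t_m}$ and
$\scp{\bs y}{\bs y'}_q=\frac1M\sum_mq_my_m\bar y'_m$. We need two conditions. The
first concerns the sampling alone:
\begin{equation}
\label{eq:rip}
|\scp{\bs S\bs g}{\bs S\bs v}_q-\scp{\bs\chi\bs g}{\bs v}_\omega|\le\tfrac1{16}
\qquad\forall\,\bs g,\bs v\in\cl C.
\end{equation}
It implies $\|\bs S\bs v\|_q^2\le2$ on $\cl C$. The second is the LPD at scale
$\lambda>0$:
\begin{equation}
\label{eq:lpd}
|\scp{\bs z-\Amap(\bs\gamma-\bs g)-\bs S\bs g}{\bs S\bs v}_q|\le\tfrac{\lambda}{16}
\qquad\forall\,\bs g\in\lambda\cl C,\ \bs v\in\cl C.
\end{equation}
For $\rho>0$, let $J_\rho=\lceil\log_2(\Lambda/\rho)\rceil_+$. The next statement
is deterministic, and it holds for any vector $\bs z$ and any map $\Amap$.

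\begin{Propn}
\label{prop:det}
Let $\bs\gamma\in\cl S_K(\Lambda)$, $\rho>0$ and $\rho\ge12\beta\Lambda$. Assume
\eqref{eq:rip}, and assume \eqref{eq:lpd} for $\lambda=2^i\rho$, $0\le i\le J_\rho$.
Then $\|\bs u^j-\bs\gamma\|_\omega\le\rho$ for all $j\ge J_\rho$.
\end{Propn}
\begin{proof}
By Lemma~\ref{lem:lift}, $\bs\gamma-\bs u^0\in2^{J_\rho}\rho\,\cl C$. It thus
suffices to show, at each of the given scales, that
$\bs g:=\bs\gamma-\bs u^j\in\lambda\cl C$ implies
$\bs\gamma-\bs u^{j+1}\in\frac\lambda2\cl C$. For $\bs v\in\cl C$,
\begin{align*}
\scp{\bs y^j-\bs\gamma}{\bs v}_\omega
={}&\scp{(\bs\chi-\bs1)\bs\gamma}{\bs v}_\omega
+\big[\scp{\bs S\bs g}{\bs S\bs v}_q-\scp{\bs\chi\bs g}{\bs v}_\omega\big]\\
&+\scp{\bs z-\Amap(\bs u^j)-\bs S\bs g}{\bs S\bs v}_q .
\end{align*}
By \eqref{eq:taper}, \eqref{eq:rip} and \eqref{eq:lpd}, the modulus is at most
$\frac\lambda8+\frac\lambda{16}+\frac\lambda{16}=\frac\lambda4$. The matrix
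$\bs E=\cl T_K(\cl H\bs y^j)-\cl H\bs\gamma$ has rank at most $2K$. The optimality of
$\cl T_K$ gives
$\|\cl H(\bs y^j-\bs\gamma)-\bs E\|_F\le\|\cl H(\bs y^j-\bs\gamma)\|_F$. Expanding the
square and using Lemma~\ref{lem:lift},
\[
\|\bs E\|_F^2\le2|\scp{\bs y^j-\bs\gamma}{\cl H^*\bs E}_\omega|
\le\tfrac\lambda2\|\bs E\|_F .
\]
Hence $\bs u^{j+1}-\bs\gamma=\cl H^*\bs E\in\frac\lambda2\cl C$, by the same lemma.
\end{proof}

The following two propositions, proved in App.~\ref{app:rip} and
App.~\ref{app:lpd}, supply these conditions. The first needs only the usual on-grid
RIP.

\begin{Propn}
\label{prop:rip}
If $\frac1{\sqrt M}\bs\Phi$ has the ${\rm RIP}(2s,\frac1{64})$ for an integer
$s\ge1$, then \eqref{eq:rip} holds with $\bs a=\bs1$ and $\beta=5K/s$.
\end{Propn}

From now on, fix any $L\ge\ln^3(2MN)+\ln(1+\Lambda/\delta)$ and set
\[
\rho_*=\delta\min\Big\{\sqrt{\tfrac{KL}M},\ \tfrac{K^{3/2}L}M\Big\}
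+\sqrt{\sigma(\sigma+\delta)\tfrac{KL}M}.
\]

\begin{Propn}
\label{prop:lpd}
There is an absolute constant $C_0$ with the following property. Let $\bs a=\bs1$,
assume \eqref{eq:rip}, and fix $\rho\ge C_0\rho_*$. With probability at least
$1-e^{-L}$ over $(\bs\xi,\bs\nu)$, the model \eqref{eq:obs} satisfies \eqref{eq:lpd}
for all $\bs\gamma\in\cl S_K(\Lambda)$ and all $\lambda=2^i\rho$, $0\le i\le J_\rho$.
\end{Propn}

For random indices we use the following case of~\cite[Thm.~1.1]{BDJR}. Let
$\bs Y_1,\dots,\bs Y_M$ be i.i.d.\ in $\bb C^N$ with $\|\bs Y_m\|_\infty\le A$. Let
$T\subset\{\|\bs c\|_1\le\sqrt s\}$, where $A^2s\ge1$, and suppose
$\bb E|\scp{\bs c}{\bs Y_1}|^2\le1$ on $T$. If $M\ge CA^2s\ln(eN)\ln^2(2A^2s)$, then
\begin{equation}
\label{eq:bdjr}
\bb P\Big[\sup_{\bs c\in T}\Big|\tfrac1M\textstyle\sum_m|\scp{\bs c}{\bs Y_m}|^2
-\bb E|\scp{\bs c}{\bs Y_1}|^2\Big|>\tfrac1{64}\Big]\le2e^{-cM/(A^2s)}.
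\end{equation}

\begin{Thm}
\label{thm:main}
(i) Let $\frac1{\sqrt M}\bs\Phi$ have the ${\rm RIP}(2s,\frac1{64})$, and run
\eqref{eq:alg} with $\bs a=\bs1$ and $\beta=5K/s$. With probability at least
$1-e^{-L}$, for all $\bs\gamma\in\cl S_K(\Lambda)$ and all
$j\ge\log_2(M\Lambda/\delta)$,
\[
\|\bs u^j-\bs\gamma\|_\omega\lesssim\rho_*+\Lambda K/s .
\]
(ii) Let the $t_m$ be i.i.d.\ uniform in $[N]$, $M\ge CKL$ and $\Lambda\le\delta$
(which includes the 1-bit regime). Take $s=\lfloor cM/L\rfloor$. With probability at
least $1-2e^{-L}$, for all such $\bs\gamma$ and $j$,
\[
\|\bs u^j-\bs\gamma\|_\omega\lesssim
\delta\min\Big\{\sqrt{\frac{KL}M},\ \frac{K^{3/2}L}M\Big\}
+\sqrt{\frac{\sigma(\sigma+\delta)KL}M}.
\]
\end{Thm}
\begin{proof}
For (i), combine Props.~\ref{prop:det}--\ref{prop:lpd} with
$\rho=C_0\rho_*+60\Lambda K/s\ge\delta/M$. For (ii), apply \eqref{eq:bdjr} with $A=1$
to the $2s$-sparse unit vectors. This gives the RIP with probability at least
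$1-e^{-L}$. Finally, $\Lambda K/s\lesssim\delta KL/M\le\rho_*$.
\end{proof}

The hypothesis ${\rm RIP}(2K,\epsilon)$ of~\cite{FXVJ} implies
${\rm RIP}(lK,l\epsilon)$ for every integer $l\ge1$~\cite[Cor.~3.4]{NT}. For
$\epsilon\le1/128$, it therefore implies the hypothesis of (i) with
$K/s\lesssim\epsilon$.

\myp{Ranges and angles:} We finish with MUSIC~\cite{Sch} and least squares;
see~\cite{LF} for an earlier perturbation analysis of MUSIC. Let
$K\le h:=\lfloor N/4\rfloor$, and suppose that the ranges are at least $\Delta$
apart. The number $\Delta>0$ is known, but it may be arbitrarily small. Write
$\bs v_l(r)=N^{-1/2}(e^{-2\pi\im tr})_{t\in[l]}$ and
$\bs V_l(\bs r)=(\bs v_l(r_1),\dots,\bs v_l(r_K))$. Given estimates
$\hat{\bs\gamma}_1,\hat{\bs\gamma}_2$, we proceed as follows.
\begin{enumerate}
\item Let $\hat{\bs\Pi}$ project on the $K$ leading left singular vectors of
$\cl H\hat{\bs\gamma}_1$, and let $\mu(r)=\|(\bs I-\hat{\bs\Pi})\bs v_{n_1}(r)\|$.
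Repeat $K$ times: select a minimizer of $\mu$ on what remains of $\bb T$, and remove
the open arc of radius $\Delta/2$ around it. This gives the $\hat r_k$.
\item With these ranges, fit \eqref{eq:scene} to each $\hat{\bs\gamma}_p$ on
$\{h+1,\dots,2h\}$ by unconstrained least squares. This gives $\hat{\bs X}$. Let
$\hat G_k$ be the phase factor of $\hat X_{k2}\overline{\hat X_{k1}}$.
\end{enumerate}

Call $\bs r'$ a \emph{neighbor} of $\bs r$ if it is obtained by replacing one $r_k$
with a point of $\bb T$ to which $r_k$ is a nearest range. In particular, $\bs r$ is
its own neighbor. Let $\kappa\in(0,1]$ be such that, for every neighbor, the
singular values of $\bs V_h(\bs r')$ lie in $[\kappa,1/\kappa]$. Neighbors are
$\Delta/2$-separated, so such a $\kappa$ exists by compactness. By the large sieve
inequalities~\cite{Moi}, the squared singular values are within $(2/\Delta+1)/N$ of
$h/N$. One can thus take $\kappa=1/3$ when $\Delta\ge32/N$ (for $K=1$, simply use
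$h/N\ge1/8$).

\begin{Propn}
\label{prop:loc}
Let $x_{\min}=\min_k|x_k|>0$. Suppose
$\|\hat{\bs\gamma}_p-\bs\gamma_p\|_\omega\le\rho\le c\,\kappa^5x_{\min}\min(1,N\Delta)$
for $p=1,2$. Then, after relabeling,
\[
\|\hat{\bs X}-\bs X\|_F^2+\sum_k|x_k|^2
\big(N^2|\hat r_k-r_k|_{\bb T}^2+|\hat G_k-G_k|^2\big)\lesssim\kappa^{-8}\rho^2 .
\]
\end{Propn}

The proof is in App.~\ref{app:loc}. Together with Thm.~\ref{thm:main}, it shows that
without noise the errors on amplitudes, ranges and angular phases decay like $1/M$,
up to logarithms, for every scene with distinct ranges. For well-separated targets
the constants are absolute.

\section{Optimal Error of 1-bit Radar}
\label{sec:opt}

\myp{Removing the window:} Let $\cl I$ consist of $[N]$ and of the intervals formed
by its first or last $2^j$ indices, for $2\le2^j<N$. Then $|\cl I|\lesssim\ln(2N)$
and $\sum_{I\in\cl I}|I|\le5N$. Every $t$ has weight at least $1/4$ in the triangular
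window of some $I\in\cl I$. Indeed, if $\omega_t<1/4$, take the interval at the
nearer end with $2N\omega_t\le2^j<4N\omega_t$. The restriction of $\bs\gamma$ to $I$
is again a sum of $K$ exponentials. Suppose it is estimated with windowed error
$\rho_I$, where $|I|$ replaces $N$. Reading each entry from a window where its weight
is at least $1/4$ gives an estimate with
\begin{equation}
\label{eq:patch}
\tfrac1N\|\hat{\bs\gamma}-\bs\gamma\|^2\le4\sum_{I\in\cl I}\tfrac{|I|}N\rho_I^2 .
\end{equation}

For instance, consider the setting of Thm.~\ref{thm:main}(ii). If $M|I|/N\ge CKL$,
Chernoff's bound shows that $I$ receives at least $M|I|/(2N)$ samples, except with
probability $e^{-L}$. They are conditionally i.i.d.\ uniform in $I$, so the theorem
applies. On the other intervals we output zero. Then \eqref{eq:patch} gives
$N^{-1/2}\|\hat{\bs\gamma}-\bs\gamma\|\lesssim(\delta+\sigma)\sqrt{KL\ln(2N)/M}$ with
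probability at least $1-3|\cl I|e^{-L}$. By Parseval, this extends the 1-bit bound
of~\cite{FXVJ}, in its own norm and up to logarithms, to noisy off-grid scenes.

\myp{Matching bounds:} A \emph{1-bit scheme} chooses indices $t_m$ and offsets
$\xi_{mp}\in\bb C$ in advance, possibly at random. It records the signs of the real
and imaginary parts of $(\bs\gamma_p)_{t_m}+\nu_{mp}+\xi_{mp}$, for $m\in[M]$ and
$p=1,2$, and then applies any decoder. Here the real and imaginary parts of the noise
are i.i.d.\ $\cl N(0,\sigma^2)$. A scene is \emph{admissible} if
$\bs\gamma_1,\bs\gamma_2\in\cl S_K(\Lambda)$.

\begin{Thm}
\label{thm:opt}
Let $K\le\min(M,N/4)$, $0\le\sigma\le\Lambda$ and
$\rho_{\rm opt}=\Lambda K/M+\sqrt{\sigma\Lambda K/M}$.

(i) There is a 1-bit scheme with a polynomial-time decoder such that, with
probability at least $1-\frac1{MN}$, for all admissible scenes and $p=1,2$,
\[
N^{-1/2}\|\hat{\bs\gamma}_p-\bs\gamma_p\|\lesssim\rho_{\rm opt}\ln^7(2MN).
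\]

(ii) For every 1-bit scheme there is an admissible scene such that, with probability
at least $1/5$,
\[
N^{-1/2}\|\hat{\bs\gamma}_1-\bs\gamma_1\|\ge\|\hat{\bs\gamma}_1-\bs\gamma_1\|_\omega
\ge c\,\rho_{\rm opt}/\sqrt{\ln(2N)} .
\]
\end{Thm}

The proof is in App.~\ref{app:opt}. The scheme in (i) revisits a few frequencies over
many sweeps. The plain acquisition of Thm.~\ref{thm:main}(ii), with
$\delta=2\Lambda+C\sigma\sqrt L$, already matches (ii) up to logarithms in the
windowed norm when $K$ is bounded or when $\sigma\ge\Lambda K^2/M$.

\section{Conclusion}

The range grid, the absence of noise and the $M^{-1/2}$ decay in~\cite{FXVJ} are not
limits of dithered 1-bit radar. From the same kind of samples, an iterated PBP
reaches the optimal dependence on $M$ and on the noise level for arbitrary ranges.
With uniform sampling, our $1/M$ bound on the signal is in the windowed norm, and it
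exceeds the lower bound by a factor $\sqrt K$. We remove these two restrictions only
for the scheme of Thm.~\ref{thm:opt}. We have not optimized the logarithms or the
powers of $\kappa$, and we have not tested the method on measured data.

\appendix

\section{Proof of Prop.~\ref{prop:rip}}
\label{app:rip}

Let $\phi_t=\varphi_\beta(\omega_t)$. Then $\phi_t=\psi((t-\frac12)/N)$, where
$\psi(x)=\varphi_\beta(\frac1{2N}+|x|_{\bb T})$. The function $\psi$ is even, and it
is positive, convex and decreasing on $[0,\frac12]$. As in P\'olya's criterion, it is
a positive constant plus a positive mixture of triangles $(y-|x|_{\bb T})_+$ with
$y\le\frac12$. Its Fourier coefficients are thus nonnegative and sum to $\psi(0)$.
Hence $\|\bs\phi\|_{\mathsf W}\le\psi(0)\le\frac32\beta^{-1/2}$.

For $\bs g,\bs v\in\cl C$, write $\bs\phi\bs\omega\bs g=\bs F\bs c$ and
$\bs\phi\bs\omega\bs v=\bs F\bs c'$. Then
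\[
\scp{\bs S\bs g}{\bs S\bs v}_q=\tfrac1M\scp{\bs\Phi\bs c}{\bs\Phi\bs c'},\qquad
\scp{\bs\chi\bs g}{\bs v}_\omega=\scp{\bs c}{\bs c'}.
\]
Moreover, $\|\bs c\|\le1$ and $\|\bs c\|_1\le\frac32\sqrt{2K/\beta}\le\sqrt s$. Split
$\bs c$ into blocks $\bs c_i$ of $s$ entries, in order of decreasing modulus. Then
$\sum_i\|\bs c_i\|\le\|\bs c\|+\|\bs c\|_1/\sqrt s\le2$, and likewise for $\bs c'$.
The RIP bounds
$|\frac1M\scp{\bs\Phi\bs c_i}{\bs\Phi\bs c'_j}-\scp{\bs c_i}{\bs c'_j}|$ by
$\frac1{64}\|\bs c_i\|\|\bs c'_j\|$. Summing over $i,j$ gives \eqref{eq:rip}. \qed

\section{Proof of Prop.~\ref{prop:lpd}}
\label{app:lpd}

The set $\cl C$ is too large to be covered at accuracy $1/M$. We cover it only at a
fixed relative accuracy, and we cover the scenes finely by an algebraic count. The
monotonicity of $\cl Q$ links the two nets. We use two known results.

\begin{itemize}
\item[(T1)] Any $n$ real polynomials of degree at most $d\ge1$ in $k$ variables
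realize at most $(8edn)^k$ sign vectors in $\{-1,0,1\}^n$~\cite{War,PR}.
\item[(T2)] Let $D_m$ be independent and centered with $|D_m|\le\delta$. Let
$W\subset\bb R^M$ be bounded, $Y=\sup_{\bs w\in W}|\sum_mD_mw_m|$ and $u>0$. Each of
the following inequalities of Talagrand holds with probability at least $1-e^{-u}$
(see \cite[Thm.~6.10]{BLM} and \cite{Mas}):
\begin{align*}
Y&\le\bb EY+C\delta\sqrt u\,\sup\nolimits_W\|\bs w\|,\\
Y&\le2\bb EY+C\sup\nolimits_W\big(u\textstyle\sum_mw_m^2\bb ED_m^2\big)^{1/2}
+C\delta u\sup\nolimits_W\|\bs w\|_\infty .
\end{align*}
\end{itemize}

\myp{Reduction to real vectors:} Let $\tau=2^{-11}$ and
$\cl C_{\bb R}=\cl C\cap\bb R^N$. This set contains the real and imaginary parts of
all elements of $\cl C$. Let $\cl F=\Re\,\cl S_K(\Lambda)=\Im\,\cl S_K(\Lambda)$.
Below, $(\bs\xi,\bs\nu)$ denotes either the real parts or the imaginary parts of the
dithering and the noise. Define
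\begin{equation}
\label{eq:D}
D_m(\alpha,\alpha')=\cl Q(\alpha+\nu_m+\xi_m)-\cl Q(\alpha'+\xi_m)-(\alpha+\nu_m-\alpha').
\end{equation}
For $\bs f,\bs f'\in\bb R^N$, let $\bs D(\bs f,\bs f')=(D_m(f_{t_m},f'_{t_m}))_m$. The
scalar product in \eqref{eq:lpd} splits into four real ones, and $76\tau\le1/16$. It
is therefore enough to prove
\begin{equation}
\label{eq:goal}
|\scp{\bs D(\bs f,\bs f-\bs g)+\bs\nu}{\bs S\bs v}_q|\le19\tau\lambda
\qquad\forall\,\bs f\in\cl F,\ \bs g\in\lambda\cl C_{\bb R},\ \bs v\in\cl C_{\bb R}.
\end{equation}

Given $\nu_m$, the difference of quantizers in \eqref{eq:D} has mean
$\alpha+\nu_m-\alpha'$. It takes only the two multiples of $\delta$ adjacent to this
mean. Its variance is $\delta^2\vartheta(1-\vartheta)$, where $\vartheta$ is the
fractional part of the mean divided by $\delta$. Hence
\begin{equation}
\label{eq:var}
\bb ED_m=0,\qquad|D_m|\le\delta,\qquad
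\bb ED_m^2\le\delta\,(|\alpha-\alpha'|+\sigma).
\end{equation}

\myp{Two nets:} Let $b_t=Z^{-1/2}/\omega_t$. Then $\bs b\in\cl C_{\bb R}$ and
$b_t\ge Z^{-1/2}$. Let $\cl D$ consist of the real and imaginary parts of the columns
of $\pm\bs F$, so that $|\cl D|\le4N$. We have
\begin{equation}
\label{eq:hull}
\bs\omega\bs v\in2\sqrt K\conv\cl D\qquad\text{for all }\bs v\in\cl C_{\bb R}.
\end{equation}
We apply Maurey's empirical method. Average $n=\lceil CKZ\tau^{-2}\ln(4N)\rceil$
independent elements of $2\sqrt K\cl D$ with mean $\bs\omega\bs v$. By Hoeffding's
inequality and a union bound over $t$, some such average is within $\tau/(2\sqrt Z)$
of $\bs\omega\bs v$ in every entry. There are at most $(4N)^n$ averages. For each
one, keep one element of $\cl C_{\bb R}$ that it approximates, if any. We get a set
$\cl G\subset\cl C_{\bb R}$ with $\ln|\cl G|\lesssim KL$, such that every
$\bs v\in\cl C_{\bb R}$ satisfies $|\bs v-\bs v'|\le\tau\bs b$ for some
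$\bs v'\in\cl G$.

Next, let $\eta_0=\tau\rho/\sqrt Z$. Each entry $f_t$ of $\bs f\in\cl F$ is a
polynomial of degree at most $N+1$ in the $4K$ real and imaginary parts of the $x_k$
and the $e^{-2\pi\im r_k}$. Apply (T1) to the polynomials $f_t-l\eta_0$, for
$t\in[N]$ and integers $|l|\le\Lambda/\eta_0+1$. Two elements of $\cl F$ with the
same sign vector differ by at most $\eta_0$ in every entry. Taking $C_0\ge1$, we have
$\rho\ge\delta/M$. So $\cl F$ has an $\eta_0$-net $\cl F'$ in $\ell_\infty$ with
$\ln|\cl F'|\lesssim KL$, and also $J_\rho\lesssim L$. The constants here do not
depend on $C_0$.

\myp{Bracketing:} Fix a scale $\lambda$ and put $\bs\eta=\tau\lambda\bs b$, so that
$\eta_t\ge\eta_0$. For $\bs f,\bs g$ as in \eqref{eq:goal}, choose $\bs f'\in\cl F'$
and $\bs g'\in\lambda\cl G$ with $|\bs f-\bs f'|\le\bs\eta$ and
$|\bs g-\bs g'|\le\bs\eta$. Set
\[
\bs D^\pm=\bs D(\bs f'\pm\bs\eta,\ \bs f'-\bs g'\mp2\bs\eta),\qquad
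Y^\pm=\sup_{\bs v\in\cl C_{\bb R}}|\scp{\bs D^\pm}{\bs S\bs v_+}_q| .
\]
Since $\cl Q$ is nondecreasing,
\[
\bs D^--4\bs S\bs\eta\le\bs D(\bs f,\bs f-\bs g)\le\bs D^++4\bs S\bs\eta .
\]
Also,
$\scp{\bs S\bs\eta}{\bs S\bs v_+}_q\le\tau\lambda\|\bs S\bs b\|_q\|\bs S\bs v\|_q\le2\tau\lambda$.
Writing $\bs v=\bs v_+-(-\bs v)_+$, we obtain
\begin{equation}
\label{eq:bracket}
|\scp{\bs D(\bs f,\bs f-\bs g)}{\bs S\bs v}_q|\le2\max(Y^+,Y^-)+16\tau\lambda .
\end{equation}

\myp{Concentration:} Fix $\bs f',\bs g'$ and a sign, and write $\bs D,Y$ for
$\bs D^\pm,Y^\pm$. Let $\bs y=\bs S(|\bs g'|+3\bs\eta)$. Then
$\|\bs y\|_q\le2\lambda$, and \eqref{eq:var} gives
$\bb ED_m^2\le\delta\min(\delta,y_m+\sigma)$. The variable $Y$ has the form in (T2)
with $w_m=q_m(v_{t_m})_+/M$. Since $q_m\le\omega_{t_m}\le1$,
\[
\|\bs w\|_\infty\le\frac{\sqrt{2K}}M,\qquad\|\bs w\|^2\le\frac2M,
\]
and therefore
\[
\sum_mw_m^2\bb ED_m^2
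\le\delta\|\bs w\|_\infty\scp{\bs y}{\bs S\bs v_+}_q+\delta\sigma\|\bs w\|^2
\le\frac{\delta(4\sqrt K\lambda+2\sigma)}M .
\]
Let $\varepsilon_m$ be independent random signs. Symmetrization and the contraction
principle~\cite[Thm.~4.12]{LT} remove the positive part. Then \eqref{eq:hull} and the
bound on a maximum of $4N$ sub-Gaussian variables give
\[
\bb EY\le\frac4M\,\bb E\sup_{\bs v\in\cl C_{\bb R}}
\Big|\sum_m\varepsilon_mq_m|D_m|v_{t_m}\Big|
\le\frac{8\sqrt K}M\Big(2\ln(4N)\sum_m\chi_{t_m}^2\bb ED_m^2\Big)^{1/2}.
\]
Now $\frac1M\sum_m\chi_{t_m}y_m=\sqrt Z\scp{\bs S\bs b}{\bs y}_q\le3\sqrt Z\lambda$,
and $\sqrt Z\ln(4N)\lesssim L$. Hence
\[
\bb EY\lesssim\sqrt{KL/M}\,\min\{\delta,\sqrt{\delta(\lambda+\sigma)}\}.
\]

Write $\rho_1=\delta\sqrt{KL/M}$, $\rho_2=\delta K^{3/2}L/M$ and
$\rho_3=\sqrt{\sigma(\sigma+\delta)KL/M}$. Apply (T2) with $u=CKL$. Take a union bound
over the nets, the scales, the two signs, and the real and imaginary parts. With
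probability at least $1-\frac12e^{-L}$, all the variables $Y$ satisfy
\[
Y\lesssim\min\{\rho_1,\ \sqrt{\lambda\rho_2}+\rho_2+\rho_3\}.
\]
Since $\lambda\ge C_0(\min(\rho_1,\rho_2)+\rho_3)$, this gives $Y\le\tau\lambda$ when
$C_0$ is large enough.

Finally, \eqref{eq:hull} and a sub-Gaussian union bound over $\cl D$ give
$\sup_{\cl C_{\bb R}}|\scp{\bs\nu}{\bs S\bs v}_q|\lesssim\sigma\sqrt{KL/M}$ for both
parts of the noise, with probability at least $1-\frac12e^{-L}$. This supremum is
also at most $\tau\lambda$ for large $C_0$. With \eqref{eq:bracket}, we obtain
\eqref{eq:goal}. \qed

\section{Proof of Prop.~\ref{prop:loc}}
\label{app:loc}

Write $\bs v=\bs v_{n_1}$ and $\bs V_l=\bs V_l(\bs r)$, and let $\bs\Pi$ project on
the range of $\bs V_{n_1}$. Note that $n_2\ge n_1\ge2h$ and $h\ge N/8$.

\myp{The signal subspace:} By the Eckart--Young theorem,
$\|(\bs I-\hat{\bs\Pi})\cl H\hat{\bs\gamma}_1\|_F\le\rho$. Therefore
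$\|(\bs I-\hat{\bs\Pi})\cl H\bs\gamma_1\|_F\le2\rho$. We have
$\cl H\bs\gamma_1=\bs V_{n_1}\diag(x_ke^{2\pi\im r_k})\bs V_{n_2}^\top$, and both
Vandermonde factors have smallest singular value at least $\kappa$. As the two
projectors have equal rank,
\begin{equation}
\label{eq:sub}
\sum_k|x_k|^2\mu(r_k)^2\le\frac{4\rho^2}{\kappa^2},\qquad
\|\bs\Pi-\hat{\bs\Pi}\|=\|(\bs I-\hat{\bs\Pi})\bs\Pi\|
\le\eta:=\frac{2\rho}{\kappa^2x_{\min}} .
\end{equation}

Let $r\in\bb T$ be at distance $d>0$ from its nearest range $r_k$, and let $\bs r'$
be the corresponding neighbor. Put $\bs y=(\bs I-\bs\Pi)\bs v(r)$ and
$l=\min(h,\lfloor1/(2d)\rfloor)$. In the vector
$(y_{t+l}-e^{-2\pi\im lr_k}y_t)_{t\in[h]}$, the exponential at $r_k$ cancels. This
vector thus equals $\bs V_h(\bs r')\bs c$ for some $\bs c$ with
$|c_k|=2\sin(\pi ld)\ge4ld\ge\frac12\min(1,Nd)$. Its norm is at most $2\|\bs y\|$, so
\begin{equation}
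\label{eq:growth}
\|(\bs I-\bs\Pi)\bs v(r)\|\ge\tfrac\kappa4\min(1,Nd).
\end{equation}

\myp{Ranges:} Let $c$ be the small constant in the hypothesis. The set
$\{\mu\le\eta\}$ contains every $r_k$. By \eqref{eq:sub} and \eqref{eq:growth}, each of
its points satisfies
\begin{equation}
\label{eq:close}
Nd\le8\eta/\kappa\le16c\,\kappa^2\min(1,N\Delta),
\end{equation}
and in particular $d<\Delta/4$ and $Nd\le1$. The arc removed around such a point
contains all points within $\Delta/4$ of its nearest range, and no other range. By
induction, the $K$ selections correspond to the $K$ targets. After relabeling,
$\mu(\hat r_k)\le\mu(r_k)$, because $r_k$ was still available when $\hat r_k$ was
selected.

Let $d_k=|\hat r_k-r_k|_{\bb T}$. We have
$\|\bs v(\hat r_k)-\bs v(r_k)\|\le2\pi Nd_k$, so \eqref{eq:sub} and \eqref{eq:growth}
give
\[
2\mu(r_k)\ge\|(\bs I-\hat{\bs\Pi})(\bs v(\hat r_k)-\bs v(r_k))\|
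\ge(\tfrac\kappa4-2\pi\eta)Nd_k\ge\tfrac\kappa8Nd_k .
\]
Hence $N(\sum_k|x_k|^2d_k^2)^{1/2}\le32\rho/\kappa^2$.

\myp{Amplitudes and angles:} Let
$\bs U=N^{-1/2}(e^{-2\pi\im tr_k})_{h<t\le2h,\,k\in[K]}$, and define $\hat{\bs U}$
from the $\hat r_k$ in the same way. The matrix $\bs U$ has the singular values of
$\bs V_h$. Expand $e^{-2\pi\im t(\hat r_k-r_k)}$ in a power series, and use $t\le N$
and $Nd_k\le1$. This gives
\[
\|(\hat{\bs U}-\bs U)\bs c\|\le e^{2\pi}\kappa^{-1}N
\big(\textstyle\sum_k|c_k|^2d_k^2\big)^{1/2}\qquad\text{for all }\bs c\in\bb C^K.
\]
By \eqref{eq:close}, $\|\hat{\bs U}-\bs U\|\le\kappa/2$. On the rows used,
$\omega_t\ge1/4$. Since $|X_{kp}|=|x_k|$, each column of $\hat{\bs X}-\bs X$ has norm
at most $\frac2\kappa(2\rho+32e^{2\pi}\kappa^{-3}\rho)\lesssim\kappa^{-4}\rho$.
Finally, the phase factors of $\hat X_{kp}$ and $X_{kp}$ differ by at most
$2|\hat X_{kp}-X_{kp}|/|x_k|$, which gives the bound on the $\hat G_k$. \qed

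\section{Proof of Thm.~\ref{thm:opt}}
\label{app:opt}

\myp{Upper bound:} Let $\ell=\ln(2MN)$, $M_0=\lceil CK\ell^4\rceil$ and
$P=\lfloor M/(|\cl I|M_0)\rfloor$. If $P=0$, the zero estimate satisfies the claim.
Otherwise $1/P\lesssim K\ell^5/M$. In each window of $\cl I$ we draw $M_0$ indices,
and we observe each of them $P$ times. With suitable constants, each of the three
events below fails with probability at most $1/(3MN)$.

We describe the window $[N]$; the others are treated in the same way. Draw the indices
independently with $\bb P[t_m=t]=1/(ZN\omega_t)$, and set $a_m=Z\omega_{t_m}$ and
$\beta=0$. For $\bs g\in\cl C$ and $\bs\omega\bs g=\bs F\bs c$, the variable
$q_m|g_{t_m}|^2=Z|(\bs F\bs c)_{t_m}|^2$ has mean $\|\bs g\|_\omega^2\le1$. By
\eqref{eq:bdjr}, with $A^2=Z$, $s=2K$ and $M_0$ samples, we have
$|\|\bs S\bs g\|_q^2-\|\bs g\|_\omega^2|\le\frac1{64}$ on $\cl C$, in all windows.
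This is the first event. Polarization with the four vectors
$(\bs g+\im^k\bs v)/2\in\cl C$ then gives \eqref{eq:rip}.

Take $\delta=2\Lambda+C\sigma\sqrt\ell$. The second event is that all noise values
have modulus at most $\delta/2-\Lambda$. On this event the recorded signs determine
the outputs of $\cl Q$.

For each index, antenna and real or imaginary part, draw the $P$ offsets $\xi_j$
independently, with $\xi_j$ uniform in the $j$-th of $P$ equal subintervals of
$[-\delta/2,\delta/2]$. For an input $\alpha\in\bb R$, the average output is
\[
\bar z(\alpha)=\frac1P\sum_j\cl Q(\alpha+\xi_j)+\frac1P\sum_j\nu_j
+\frac1P\sum_jD_j(\alpha,\alpha).
\]
The first term has mean $\alpha$ and at most one random summand, so it is within
$\delta/P$ of $\alpha$. The laws of the $\xi_j$ average to the uniform law, so
\eqref{eq:var} gives $\sum_j\bb ED_j=0$ and $\sum_j\bb ED_j^2\le P\delta\sigma$. By
Bernstein's inequality and the Gaussian tail bound,
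\[
|\bar z(\alpha)-\alpha|\lesssim\eta:=\delta\ell/P+\sqrt{\sigma\delta\ell/P}
\]
for all these averages and all $\alpha\in\frac\delta P\bb Z\cap[-\delta,\delta]$. This
is the third event; it involves at most $12M$ inequalities. Since $\bar z$ is
nondecreasing, the bound extends to all $|\alpha|\le\delta$.

The averages thus form a vector $\bar{\bs z}$ with
$\|\bar{\bs z}-\bs S\bs\gamma\|_\infty\lesssim\eta$ for every admissible scene. Run
\eqref{eq:alg} with $M_0$, $\bar{\bs z}$ and $\bs S$ in place of $M$, $\bs z$ and
$\Amap$. Lemma~\ref{lem:lift} gives $\bs1\in\cl C$. By Cauchy--Schwarz, the left side
of \eqref{eq:lpd} is then at most
$C\eta\|\bs S\bs1\|_q\|\bs S\bs v\|_q\lesssim\eta$. Prop.~\ref{prop:det} yields
$\rho_I\lesssim\eta$ after $O(\ell)$ iterations. We conclude by \eqref{eq:patch} and
$\eta\lesssim\ell^7\rho_{\rm opt}$.

\myp{Lower bound:} Take $\theta_k=0$ and $r_k=(k-1)/h$, so that
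$\bs\gamma_1=\bs\gamma_2=:\bs\gamma$. These exponentials are orthogonal on
$\{h+1,\dots,2h\}$, where $\omega_t\ge1/4$. Projecting on them turns any
$\hat{\bs\gamma}_1$ into an $\hat{\bs x}$ with
$\|\hat{\bs x}-\bs x\|^2\le32\|\hat{\bs\gamma}_1-\bs\gamma\|_\omega^2$. For each term
of $\rho_{\rm opt}$ we give a random $\bs x$ which, with probability at least $1/5$,
is both admissible and poorly estimated. Averaging over $\bs x$ and keeping the larger
term proves (ii).

The first term follows from the classical cell count, as in~\cite{JLBB,CY}. Let
$\bs x$ be uniform in the ball of $\bb C^K$ of radius
$\varrho=\Lambda/\sqrt{\ln(2N)}$. Then
$\bb P[|\gamma_t|>u\varrho]=(1-u^2/K)_+^K\le e^{-u^2}$, so the scene is admissible
with probability at least $1/2$. Condition on the noise and on all the randomness of
the scheme. The $4M$ bits cut $\bb R^{2K}$ into at most $(2eM/K)^{2K}$ cells, and
$\hat{\bs x}$ is constant on each. Comparing volumes,
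\[
\bb P\big[\|\hat{\bs x}-\bs x\|\le K\varrho/(4eM)\big]\le2^{-2K}\le1/4 .
\]

For the second term, assume $\sigma>0$ and use Assouad's method~\cite{Tsy}. Let
$\bs x=(\alpha,0,\dots,0)+\mu\bs\zeta$, with
$\mu=c\sqrt{\sigma\Lambda/(M\ln(2N))}$. Here $\bs\zeta$ is uniform in $\{\pm1\}^K$,
and $\Re\alpha,\Im\alpha$ are uniform in $[-\Lambda/4,\Lambda/4]$, all independent.
Since $\sigma\le\Lambda$ and $K\le M$, Hoeffding's inequality shows that the scene is
admissible with probability at least $19/20$ when $c$ is small.

Let $\Psi$ be the standard normal distribution function and
$\bs\psi=(\sqrt\Psi,\sqrt{1-\Psi})$. Its derivative is square integrable. Flipping one
$\zeta_k$ moves the input of each comparator by some $y$ with $|y|\le2\mu$. Since
$r_1=0$, that input is also shifted by $\Re\alpha$ or $\Im\alpha$. Averaged over
$\alpha$, the squared Hellinger distance between the two laws of this bit is thus at
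most
\[
\frac2\Lambda\int_{\bb R}\Big\|\bs\psi\Big(\frac{u+y}\sigma\Big)
-\bs\psi\Big(\frac u\sigma\Big)\Big\|^2\mathrm du
\le\frac{8\mu^2}{\sigma\Lambda}\|\bs\psi'\|_{L^2}^2 .
\]
Given $\alpha$, $\bs\zeta$ and the design, the $4M$ bits are independent. Squared
Hellinger distances are subadditive over products. The total variation distance
between the two laws of the data is therefore at most
$C\sqrt{M\mu^2/(\sigma\Lambda)}\le1/4$ on average.

It follows that any estimate of $\zeta_k$, even one that knows $\alpha$, is wrong
with probability at least $3/8$. So at least $K/8$ signs are wrong with probability at
least $1/4$. Apply this to the signs of $\Re(\hat{\bs x}-(\alpha,0,\dots,0))$. With
probability at least $1/4-1/20=1/5$, the scene is admissible and
$\|\hat{\bs x}-\bs x\|\ge\mu\sqrt{K/8}$. \qed

\end{document}
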